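# Stable initialization without periodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep random networks are hard to analyze because their activation slopes depend on their weights. The uniform-phase initialization of Kuang, Chickering and Lin removes this dependence exactly, by pairing the sine with a bias that is uniform over one period. We ask whether exact independence requires periodicity. The answer is decided by the tails of the bias, and the threshold is Gaussian decay. We construct an aperiodic analytic activation and a nearly Normal bias whose Jacobians have exactly the uniform-phase law at every width and depth. Conversely, a bias with tails lighter than every Gaussian forces a Lipschitz slope to be a uniform limit of periodic functions, and to be periodic if the slope is analytic or the bias is bounded. Examples show that these conclusions are sharp. The proof also extends the classical structure theorem for tilings of the line from compactly supported tiles to the optimal rate of decay.

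## 1 Introduction

The weights of a deep network must be initialized so that gradients neither explode nor vanish (Glorot & Bengio, 2010). Consider the **hidden layers**

$$z_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad x_\ell=\sigma(z_\ell),\qquad \ell=1,\dots,L,$$

of width $N$. The weights are $\mathcal N(0,2/N)$, the biases are copies of a random variable $b$, and all are independent. The Jacobian is

$$\frac{\partial x_L}{\partial x_0}=\operatorname{diag}(\sigma'(z_L))\,W_L\cdots\operatorname{diag}(\sigma'(z_1))\,W_1. \tag{1}$$

Its factors are in general dependent, and the usual remedy is to let $N\to\infty$.

Kuang, Chickering & Lin (2026) (henceforth KCL26) showed that no limit is needed when $\sigma=\sin$ and $b\sim\mathcal U([0,2\pi])$: the factors of (1) are then independent. Their argument wraps the preactivation around a circle, so it works for any periodic slope. We ask whether anything else works.

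> Must the slope $\sigma'$ be periodic if the factors of (1) are independent?

### 1.1 Summary of our results

The question reduces to one about a single neuron (Lemma 1).

**Definition 1.** The bias $b$ *decouples* a function $g$ if $g(x+b)$ has the same law for every $x\in\mathbb R$.

We call $b$ **sub-Gaussian** if $\mathbb E e^{cb^2}<\infty$ for some $c>0$, and **thin-tailed** if this holds for all $c$. A function is **limit-periodic** if it is a uniform limit of periodic functions. If $b$ decouples $\sigma'$, then $\sigma'$ is as follows.

| Bias | Lipschitz slope | Lipschitz, real-analytic slope |
|---|---|---|
| bounded | periodic | periodic |
| thin-tailed | limit-periodic, not always periodic | periodic |
| sub-Gaussian | not always limit-periodic | not always limit-periodic |

The last row comes from an explicit construction.

**Definition 2.** Fix an irrational $\alpha>1$, a number $\rho\in(0,1)$, and a sufficiently large $A$. Let $S_\alpha=\{j+k\alpha: j,k\in\mathbb Z_{\ge0}\}\setminus\{0\}$. The *two-frequency* initialization uses

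$$\sigma_\star(x)=\rho\sin x-(1-\rho^2)\sum_{k\ge1}\rho^{k-1}\frac{\sin((1+k\alpha)x)}{1+k\alpha},\qquad \mathbb E e^{i\xi b}=e^{-A\xi^2}\prod_{s\in S_\alpha}\Big(1-\frac{\xi^6}{s^6}\Big).$$

The threshold comes from counting frequencies. To decouple $g$, the characteristic function of $b$ must vanish at every nonzero frequency of every bounded function of $g$. Two incommensurable frequencies generate order $r^2$ harmonics below $r$. The characteristic function of a sub-Gaussian bias can have that many zeros, and that of a thin-tailed bias cannot. The main work is to show that cancellation cannot remove most of the harmonics.

### 1.2 Contributions

We show that the independent factorization, the Jacobian identities and the moment matching of KCL26 all hold for an aperiodic activation (Theorem 1 and Section 3). We prove the converse statements in the table (Theorem 2). We also show that decoupling the value and slope of an analytic activation *jointly* forces periodicity for every bias (Theorem 3).

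Our main tool is a dichotomy which, to our knowledge, is new. If a point measure has bounded masses, finite density and locally finite spectrum, then its spectrum grows either at most linearly or at least quadratically (Lemma 5).

### 1.3 Related work

**Initialization.** Mean-field theory treats general activations at infinite width (Schoenholz et al., 2017), and Combette et al. (2025) specialize it to the sine. At finite width, Hanin & Nica (2020) use sign symmetry to describe the singular values of ReLU Jacobians, although the factors themselves remain dependent. We know of no earlier converse to the independence lemma of KCL26.

**Tilings.** Decoupling is related to the tiling equation $\sum_{\lambda\in\Lambda}f(x-\lambda)=\text{const}$. Leptin & Müller (1991) and Kolountzakis & Lagarias (1996) showed that a compactly supported $f$ forces a set $\Lambda$ of bounded density to be a finite union of arithmetic progressions. Their method needs $\hat f$ to have $O(r)$ zeros in $[-r,r]$; ours allows $o(r^2)$. Kolountzakis & Lev (2016; 2021) constructed aperiodic tilings by Schwartz functions and by functions of sparse support. Appendix A locates the transition.

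**Crystalline measures.** Lev & Olevskii (2015) proved that a measure with uniformly discrete support and spectrum has periodic structure, and we borrow their use of spectral gaps. Kurasov & Sarnak (2020) found aperiodic positive measures with locally finite support and spectrum. Our $\sigma_\star$ uses a Möbius map of the kind in their first example. For positive masses, such measures are tied to exponential polynomials by Olevskii & Ulanovskii (2020), Gonçalves (2023), Alon & Kummer (2026) and Wei (2026). Our measures are signed, so we prove the version we need in Lemma 4.

## 2 Theory of the two-frequency initialization for hidden layers

We first reduce to one neuron, and then show that the bias in Definition 2 exists.

**Lemma 1 (Independence is decoupling).** *Let $\sigma$ be $C^1$. If $b$ decouples $\sigma'$, then the entries of all the $\sigma'(z_\ell)$ are i.i.d. and independent of the weights. Conversely, if $\sigma'(z_1)$ is independent of $W_1$ for some input $x_0\ne0$, then $b$ decouples $\sigma'$.*

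*Proof.* Condition on all weights and on $b_1,\dots,b_{\ell-1}$. Under decoupling, the entries of $\sigma'(z_\ell)$ are then independent copies of $\sigma'(b)$. Induction on $\ell$ gives the first claim.

For the converse, $(W_1x_0)_1$ has a positive density. So for bounded continuous $\phi$, the function $x\mapsto\mathbb E\phi(\sigma'(x+b))$ is constant almost everywhere. It is continuous, hence constant. ∎

For a set $S$, write $n_S(r)=\#(S\cap[-r,r])$.

**Lemma 2 (A nearly Normal bias with prescribed zeros).** *Let $S\subset[1,\infty)$ satisfy $n_S(r)\le Kr^2$, and let $\Pi(z)=\prod_{s\in S}(1-z^6/s^6)$. There is $C=C(K)$ such that for $A>2C$, the function $e^{-A\xi^2}\Pi(\xi)$ is the characteristic function of a density $p$ with*

$$0<p\le\sqrt{\tfrac{A+C}{A-C}}\;\gamma,$$

*where $\gamma$ is the density of $\mathcal N(0,2(A+C))$.*

*Proof.* The constant $C$ may increase from line to line. Integration by parts gives

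$$\log|\Pi(z)|\le\int_0^\infty\frac{6|z|^6\,n_S(r)}{r(r^6+|z|^6)}\,dr\le C|z|^2,\qquad \sum_{s\in S}\frac{|z|^4}{s^6+|z|^6}\le C. \tag{2}$$

Put $h(y)=\log\Pi(iy)$, so that $h\ge0$ and $yh'(y)\ge0$. We claim that

$$E(x,y):=\Pi(x+iy)\,e^{-h(y)+ixh'(y)}\quad\text{satisfies}\quad|E(x,y)-1|\le e^{Cx^2}-1. \tag{3}$$

Let $V=\{x+iy:|x|\le(1+|y|)/10\}$, and let $z\in V$. If $|y|<2/3$, then $|z|<0.7$. Otherwise $|x|\le|y|/4$, so $\operatorname{Re}z^6\le0$. In both cases $|s^6-z^6|\ge(s^6+|z|^6)/2$ for $s\ge1$. By (2),

$$|(\log\Pi)''(z)|=\Big|\sum_{s\in S}\Big(\frac{30z^4}{s^6-z^6}+\frac{36z^{10}}{(s^6-z^6)^2}\Big)\Big|\le C.$$

Now $\log E(x,y)$ is the first-order Taylor remainder of $\log\Pi$ at $iy$, so (3) holds in $V$. Outside $V$ we have $|x|>1/10$ and $|z|\le11|x|$. There $|E|\le|\Pi(z)|\le e^{Cx^2}$, and (3) follows after enlarging $C$.

Define the real, even function $p(t)=\frac1{2\pi}\int e^{-A\xi^2}\Pi(\xi)e^{it\xi}\,d\xi$. By (2), we may move the contour to any line $\operatorname{Im}\xi=y$. Choose $y$ with $2Ay+h'(y)=t$, which exists by the intermediate value theorem. The linear phases cancel, leaving

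$$p(t)=\frac{e^{Ay^2-ty+h(y)}}{2\pi}\int e^{-Ax^2}E(x,y)\,dx.$$

By (3), the integral differs from $\sqrt{\pi/A}$ by at most $\sqrt{\pi/(A-C)}-\sqrt{\pi/A}$, which is less than $\sqrt{\pi/A}$. Hence $p(t)>0$.

Choosing $y=t/(2(A+C))$ instead and applying (2) gives

$$p(t)\le\frac{e^{-t^2/(4(A+C))}}{\sqrt{4\pi(A-C)}},$$

which is the stated bound. Fourier inversion identifies the characteristic function and gives $\int p=\Pi(0)=1$. ∎

The set $S_\alpha$ satisfies the hypothesis of Lemma 2, which leads to our first main result.

**Theorem 1.** *The activation $\sigma_\star$ is real-analytic, and it and all its derivatives are bounded. Its slope is not limit-periodic, yet it is decoupled by the sub-Gaussian bias of Definition 2.*

*For every $N$, $L$ and $x_0$, the Jacobians $J=\partial x_t/\partial x_s$, $0\le s\le t\le L$, have the same joint law as in the uniform-phase sine network. In particular, $\mathbb EJJ^\intercal=\mathbb EJ^\intercal J=I$.*

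*Proof.* We have $\sigma_\star'=\operatorname{Re}\Theta$, where

$$\Theta(x)=e^{ix}\,\frac{\rho-e^{i\alpha x}}{1-\rho e^{i\alpha x}}=\sum_{k\ge0}c_ke^{i(1+k\alpha)x},$$

with $c_0=\rho$ and $c_k=-(1-\rho^2)\rho^{k-1}$ for $k\ge1$. Geometric decay of $c_k$ gives the regularity. The mean of $\sigma_\star'(x)e^{-i\xi x}$ over the line is nonzero at both $\xi=1$ and $\xi=1+\alpha$. This persists under small uniform perturbations, and it is impossible for a periodic function.

For $n\ge1$, the power $\Theta^n$ is an absolutely convergent sum of exponentials with frequencies $n+k\alpha\in S_\alpha$. Hence $\mathbb E\,\Theta(x+b)^n=0$. Since $|\Theta|=1$, it follows that $\Theta(x+b)$ is uniform on the unit circle for every $x$. Thus $\sigma_\star'(x+b)$ has the law of the cosine of a uniform phase.

By Lemma 1, the factors of (1) have the same joint law in both networks. The last identities are then Theorem 1 of KCL26. ∎

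For large $A$, Lemma 2 shows that the bias can be sampled from a wide Normal distribution by rejecting an arbitrarily small fraction of draws. The rejection is necessary for exactness. A Normal characteristic function has no zeros, so a Normal bias decouples no nonconstant continuous function.

## 3 Moment matching for the outer layers

Complete the network by setting $x_0=\sigma_\star(W_{\rm in}x+b_{\rm in})$ and $f(x)=W_{\rm out}x_L+b_{\rm out}$, with $b_{\rm in}$ drawn like the hidden biases. All nonzero frequencies of $\sigma_\star$ and $\sigma_\star^2$ lie in $\pm S_\alpha$. Therefore, for every real $u$,

$$\mathbb E\sigma_\star(u+b)=0,\qquad\mathbb E\sigma_\star(u+b)^2=v:=\frac12\sum_{k\ge0}\frac{c_k^2}{(1+k\alpha)^2}.$$

Conditioning on everything except $b_L$ gives $\mathbb Ex_L=0$ and $\mathbb Ex_Lx_L^\intercal=vI$.

Given targets $\mu$, $\Sigma\succ0$ and $\Omega\succeq0$, set $b_{\rm out}=\mu$. Draw the columns of $W_{\rm out}$ independently from $\mathcal N(0,\Sigma/(vN))$, and the rows of $W_{\rm in}$ independently from $\mathcal N(0,2v\Omega/N_{\rm out})$, where $N_{\rm out}$ is the output dimension. Then at every input,

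$$\mathbb Ef(x)=\mu,\qquad\operatorname{Cov}f(x)=\Sigma,\qquad\mathbb E\,\frac{\partial f}{\partial x}^{\intercal}\Sigma^{-1}\frac{\partial f}{\partial x}=\frac{N_{\rm out}}{2vN}\,\mathbb EW_{\rm in}^\intercal W_{\rm in}=\Omega.$$

The third identity uses $\mathbb EW_{\rm out}^\intercal\Sigma^{-1}W_{\rm out}=\frac{N_{\rm out}}{vN}I$, Theorem 1, and the independent input-layer slopes of mean square $1/2$. These are the three moments matched by KCL26, whose formulas are the case $v=1/2$.

## 4 Theory of thin-tailed biases

We study a decoupled function through its level sets. Write $\hat m(\xi)=\int e^{-i\xi x}\,dm(x)$ in the sense of distributions, and call the support of $\hat m$ the **spectrum** of $m$. A **progression** is a set $\beta+P\mathbb Z$ with $P>0$. For $\Lambda\subset\mathbb R$, define

$$\nu_\Lambda(R)=\frac12\sum_{\lambda\in\Lambda\setminus\{0\}}\log\Big(1+\frac{R^2}{\lambda^2}\Big),\qquad D(\Lambda)=\liminf_{R\to\infty}\frac{\nu_\Lambda(R)}R.$$

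The density $D$ is monotone, is superadditive on disjoint sets, and is finite when $n_\Lambda(r)=O(r)$. If $D(\Lambda)<\infty$, then $\Lambda$ is locally finite and $\sum_{\lambda\ne0}\lambda^{-2}<\infty$. A **comb** is a measure $m=\sum_{\lambda\in\Lambda}w_\lambda\delta_\lambda$ with bounded complex masses and $D(\Lambda)<\infty$.

The first lemma is a classical form of the uncertainty principle.

**Lemma 3 (Spectral gaps).** *If $m\ne0$ is a comb on $\Lambda$ and $\hat m$ vanishes on an open interval of length $G$, then $G\le\pi D(\Lambda)$.*

*Proof.* Fix $0<\tau<G/2$. Modulate $m$ to center the interval. Then multiply $m$ by a Schwartz function that has sufficiently small spectrum and is nonzero at some atom. We may thus assume that $m$ is finite and $\hat m=0$ on $[-\tau,\tau]$.

The function $F(z)=\int(x-z)^{-1}dm(x)$ is meromorphic and nonzero, with simple poles in $\Lambda$. In the upper half-plane, $F(z)=i\int_\tau^\infty\hat m(\xi)e^{i\xi z}d\xi$, and there is a similar formula in the lower one. Hence $|F(x+iy)|\le\|m\|e^{-\tau|y|}/|y|$.

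The mean of $\log|F|$ on $|z|=R$ is therefore at most $-2\tau R/\pi+O(1)$. By Jensen's formula it is at least $-\nu_\Lambda(R)-O(\log R)$. So $2\tau\le\pi D(\Lambda)$. ∎

The next proof uses a Følner-type dimension count, as in Tamari's proof of the Ore condition for group rings.

**Lemma 4 (A recurrence for the Fourier coefficients).** *Let $m$ be a comb with locally finite spectrum $S$. Then $\hat m=\sum_{s\in S}a(s)\delta_s$ with $a$ bounded. Moreover, there is a finitely supported $q:\mathbb R\to\mathbb C$, $q\neq0$, with*

$$(q*a)(\xi):=\sum_tq(t)a(\xi-t)=0\quad\text{for all }\xi.$$

*Proof.* Near $s\in S$ we have $\hat m=\sum_{j\le k}a_j\delta_s^{(j)}$. Take a Schwartz function $\chi$ whose transform has compact support and equals $e^\xi$ near $0$. For large $R$,

$$\int e^{-isx}\chi(x/R)\,dm(x)=\frac1{2\pi}\sum_ja_jR^{j+1}.$$

Since $|\chi(x)|\le C\log(1+x^{-2})$, the left side has modulus at most $C'(1+\nu_\Lambda(R))$. This is $O(R)$ along a sequence $R\to\infty$, with a constant independent of $s$. So $a_j=0$ for $j\ge1$, and $a(s)=a_0$ is bounded.

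Fix $K>\pi D(\Lambda)$. Let $B$ be the image in $\mathbb R/K\mathbb Z$ of the finite set $\{0\}\cup(S\cap[-2K,K])$, and let $B_j$ be its $j$-fold sumset. Since $|B_j|\le(j+1)^{|B|}$, some $j$ satisfies $|B_{j+1}|<2|B_j|$.

Let $q$ be supported on the $2|B_j|$ points of $[0,2K)$ that project into $B_j$. On $[0,K)$, the function $q*a$ can be nonzero only at the $|B_{j+1}|$ points that project into $B_{j+1}$. There are more unknowns than equations, so some $q\ne0$ has $q*a=0$ on $[0,K)$.

The function $q*a$ gives the Fourier coefficients of the comb $\big(\sum_tq(t)e^{itx}\big)m$. By Lemma 3, that comb is zero. ∎

The key step uses an auxiliary polynomial, in the manner of Stepanov's method. The exponent $2$ arises because a polynomial of degree $d$ in two variables has about $d^2/2$ coefficients.

**Lemma 5 (Linear or quadratic growth).** *Let $m$ be a comb with locally finite spectrum $S$. Then either $S$ lies in finitely many progressions, or $\liminf_{r\to\infty}n_S(r)/r^2>0$.*

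*Proof.* Suppose that $S\neq\emptyset$ and that the lower limit is zero. Take $a$ and $q$ from Lemma 4. Translate $q$ so that its support has least point $0$ and greatest point $T$. Then $T>0$, because $a\ne0$.

*Step 1: a window determines the solution.* Let $s\in S$. The equation $(q*a)(s)=0$ shows that $s-t\in S$ for some nonzero $t\in\operatorname{supp}q$. That is,

$$S\subset\bigcup_{t\in\operatorname{supp}q\setminus\{0\}}(S+t). \tag{4}$$

Likewise, $(q*a)(s+T)=0$ shows that $s+T-t\in S$ for some $t\in\operatorname{supp}q\setminus\{T\}$. These steps have lengths in a finite subset of $(0,T]$, so they connect every point of $S$ to $S\cap[0,T]$.

It follows that $S$ and $\operatorname{supp}q$ generate a finitely generated subgroup of $\mathbb R$. We identify it with $\mathbb Z^n$, with coordinates $k_1,\dots,k_n$. If $n=1$ we are done. The same reasoning, applied to the convolution power $q^{*e}$, shows that

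$$q^{*e}*w=0\ \text{ and }\ w=0\text{ on }[0,eT]\quad\Longrightarrow\quad w=0. \tag{5}$$

*Step 2: polynomial multiples satisfy a recurrence.* Multiplication by $k_i$ is a derivation for convolution on $\mathbb Z^n$. Suppose $q^{*e}*w=0$. Then

$$q^{*(e+1)}*(k_iw)=k_i\,(q^{*(e+1)}*w)-(e+1)(k_iq)*q^{*e}*w=0.$$

By induction, $q^{*(d+1)}*(Ha)=0$ for every polynomial $H$ of degree at most $d$.

*Step 3: the spectrum lies on curves.* Choose $r\ge T$ with $n_S(r)<r^2/(8T^2)$, and put $d+1=\lfloor r/T\rfloor\ge r/(2T)$. Then $S\cap[0,(d+1)T]$ has fewer than $\binom{d+2}2$ points. So for each pair $i<j$, some nonzero polynomial $H(k_i,k_j)$ of degree at most $d$ vanishes on these points. By Step 2 and (5), $Ha=0$. Thus $H$ vanishes on all of $S$.

Let $X$ be the Zariski closure of $S$ in $\mathbb C^n$. Any two coordinates are algebraically dependent on $X$. Hence each of its finitely many irreducible components is a point or a curve.

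*Step 4: the curves are lines.* The inclusion (4) passes to $X$. So for each curve component $Y$, some translate $Y-t$, with $t\in\operatorname{supp}q\setminus\{0\}$, is also a component. Repeat this until a component recurs. We obtain $Y+u=Y$, where $u$ is a nonempty sum of such $t$.

As a real number $u$ is positive, so it is a nonzero vector in $\mathbb Z^n$. The curve $Y$ therefore contains infinitely many points of a line with direction $u$, and it equals that line. The lattice points on such a line, if there are any, form a progression. ∎

Linear growth brings us within reach of a consequence of Cohen's idempotent theorem.

**Prior work** (Meyer, 1970; Rosenthal, 1966; see Kolountzakis & Lagarias, 1996, §4). *Let $m$ be a tempered measure on $\mathbb R$ with locally finite support, whose masses take finitely many values. Suppose $\hat m$ is a measure with $|\hat m|([-r,r])=O(r)$. Then the atoms of each given nonzero mass form a finite union of progressions, up to finitely many added or deleted points.*

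**Lemma 6 (Combs with unit masses).** *Let $m$ be a comb with masses $\pm1$ whose spectrum satisfies $n_S(r)=o(r^2)$. Then $m$ is a finite sum of nonzero periodic combs $m_j$ with pairwise incommensurable periods. All but finitely many atoms of each $m_j$ are atoms of $m$. If $m\ge0$, each $m_j$ has all masses $+1$.*

*Proof.* Lemmas 4 and 5 give $|\hat m|([-r,r])=O(r)$, so the quoted theorem applies. Group the resulting progressions by commensurability of their steps. Within class $j$, let $\Lambda_j^+$ and $\Lambda_j^-$ be the unions belonging to the two signs, and put $m_j=\delta_{\Lambda_j^+}-\delta_{\Lambda_j^-}$. Here $\delta_\Lambda$ denotes counting measure on $\Lambda$. Discard any $m_j$ that vanish.

Incommensurable progressions share at most one point. So the supports of the $m_j$ overlap in finitely many points, and $m-\sum_jm_j$ has finite support. Its Fourier transform is continuous and has locally finite support, so it is zero. ∎

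Comparing different level sets now gives our second main result.

**Theorem 2.** *Let a thin-tailed bias $b$ decouple a Lipschitz function $g$. Then $g$ is limit-periodic. If in addition $g$ is real-analytic or $b$ is bounded, then $g$ is periodic.*

We may assume that $g$ is nonconstant. Let $\varphi(z)=\mathbb Ee^{izb}$, and let $Z$ consist of $0$ and the real zeros of $\varphi$. The function $\varphi$ is entire, and for each $\varepsilon>0$,

$$|\varphi(z)|\le e^{\varepsilon|z|^2}\,\mathbb Ee^{b^2/(4\varepsilon)}.$$

Jensen's formula gives $n_Z(r)=o(r^2)$. If $b$ is bounded, then $\varphi$ has exponential type and $n_Z(r)=O(r)$.

Put $u_c=\mathbf 1_{\{g>c\}}$. The function $x\mapsto\mathbb Eu_c(x+b)$ is constant and has Fourier transform $\varphi\hat u_c$. Hence the spectrum of $u_c$ lies in $Z$.

By the area formula,

$$\int\nu_{g^{-1}(c)}(R)\,dc=\frac12\int|g'(x)|\log\Big(1+\frac{R^2}{x^2}\Big)dx\le\pi R\operatorname{Lip}(g).$$

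Call $c\in(\inf g,\sup g)$ *good* if $D(g^{-1}(c))<\infty$. By Fatou's lemma, almost every $c$ in this interval is good. For good $c$, the distributional derivative $m_c=u_c'$ is a nonzero comb with masses $\pm1$, supported in $g^{-1}(c)$. Its spectrum lies in $Z$, so Lemma 6 applies.

*Proof that $g$ is limit-periodic.* For distinct good levels $c,c'$, the supports of $m_c$ and $m_{c'}$ are at distance at least $|c-c'|/\operatorname{Lip}(g)$. Two progressions with incommensurable steps come arbitrarily close, even after finitely many points are removed. So every period in the decomposition of $m_c$ is commensurable with every period in that of $m_{c'}$.

Each decomposition therefore has just one term. Thus $m_c$ has a period $P_c$, and all ratios $P_c/P_{c'}$ are rational. The difference $u_c(\cdot+P_c)-u_c$ is almost everywhere constant, and the constant is zero because $u_c$ is bounded.

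The function $g$ is bounded, since it is Lipschitz and equals $c$ on a progression. Choose finitely many good levels that cut its range into intervals of length at most $\varepsilon$, and let $P$ be a common period. Then $|g(x+jP)-g(x)|\le\varepsilon$ for all integers $j$ and almost every $x$, hence for every $x$. So $g$ is within $\varepsilon$ of the continuous periodic function $\sup_jg(\cdot+jP)$. ∎

*Proof that $g$ is periodic if it is analytic.* There are countably many possible values of $P_c$, so uncountably many good levels share one value $P$. For each such level, any atom $\lambda$ of $m_c$ satisfies $g(\lambda+P)=c=g(\lambda)$. The analytic function $g(\cdot+P)-g$ has uncountably many zeros, so it vanishes. ∎

*Proof that $g$ is periodic if $b$ is bounded.* Fix a good level $c_0$, and rescale $x$ and $b$ so that $P_{c_0}=2\pi$. Choose open intervals $I_-\subset\{g<c_0\}$ and $I_+\subset\{g>c_0\}$ of equal length $G$.

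For good $c\ge c_0$, put $w=u_c$, which vanishes almost everywhere on $I_-+2\pi\mathbb Z$. For good $c<c_0$, put $w=1-u_c$, which vanishes almost everywhere on $I_++2\pi\mathbb Z$. In either case $w$ has period $2\pi M$ for some positive integer $M$. For $\beta\in M^{-1}\mathbb Z$, the part of its Fourier series with frequencies in $\beta+\mathbb Z$ is

$$w_\beta=\frac1M\sum_{j=0}^{M-1}e^{-2\pi ij\beta}\,w(\cdot+2\pi j).$$

This function also vanishes on $I_-$ or $I_+$.

The Fourier coefficients of $w_\beta$ form a comb on $Z\cap(\beta+\mathbb Z)$, whose transform is $w_\beta(-\,\cdot)$. If $w_\beta\ne0$, Lemma 3 gives

$$D\big(Z\cap(\beta+\mathbb Z)\big)\ge G/\pi.$$

This condition does not involve $c$. By superadditivity, at most $\pi D(Z)/G<\infty$ classes $\beta\in\mathbb Q/\mathbb Z$ satisfy it. Let $M_0$ be a common denominator for them. Then $u_c$ has period $2\pi M_0$ for every good $c$, and hence so does $g$. ∎

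In network terms, suppose that $\sigma''$ and the bias are bounded. By Lemma 1 and Theorem 2, the factors of (1) can be independent at a nonzero input only if $\sigma$ is a linear function plus a periodic one.

The uniform phase also decouples the pair $(\sin,\cos)$. Among analytic activations, this stronger property requires periodicity whatever the tails of the bias.

**Theorem 3.** *If $\sigma$ is real-analytic and some bias decouples $(\sigma,\sigma')$, then $\sigma$ is periodic.*

*Proof.* Assume $\sigma$ is nonconstant. Adding an independent Normal variable to $b$ preserves decoupling, so assume that $b$ has a positive density. Take a bounded open interval $I$ on which $\sigma'\ne0$. There $\sigma'=F(\sigma)$, with $F$ analytic on $\sigma(I)$. Let

$$Y=\{y:\sigma(y)\in\sigma(I),\ \sigma'(y)=F(\sigma(y))\}\supset I.$$

By decoupling, $\mathbb P(x+b\in Y)$ is a positive constant, whereas $\mathbb P(x+b\in\bar I)\to0$ as $x\to\infty$. So $Y\setminus\bar I$ has positive measure and contains a non-isolated point $y_1$.

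By analyticity, $\sigma'=F(\sigma)$ holds near $y_1$. Choose $y_0\in I$ with $\sigma(y_0)=\sigma(y_1)$. Uniqueness for this differential equation gives $\sigma(y_0+t)=\sigma(y_1+t)$ for small $t$, and hence for all $t$. ∎

## 5 Examples

Theorem 1 shows that "thin-tailed" cannot be weakened to "sub-Gaussian" in Theorem 2. Two further examples address the other hypotheses.

### 5.1 A smooth, nonperiodic slope with a thin-tailed bias

For $k\ge1$, let $I_k=(2^{-k},2^{1-k})$ and $\Xi_k=2\pi2^{-k}\mathbb Z$. Choose distinct finite sets $F_k,F_k'\subset I_k$ with

$$\sum_{x\in F_k}e^{i\xi x}=\sum_{x\in F_k'}e^{i\xi x}\qquad\text{for all }\xi\in\Xi_k,\ |\xi|\le4^k.$$

Such sets exist. These sums map the increasing $M$-tuples in $I_k$ continuously into a space of fixed dimension, and for large $M$ the map cannot be injective. Define $\Lambda_k\subset I_k+\mathbb Z$ by

$$\delta_{\Lambda_k}=\delta_{F_k}*\delta_{\mathbb Z}+(\delta_{F_k'}-\delta_{F_k})*\delta_{2^k\mathbb Z}.$$

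Its spectrum lies in $2\pi\mathbb Z\cup\{\xi\in\Xi_k:|\xi|>4^k\}$. Let $S$ collect the positive elements of these sets over all $k$. Then $\sum_{s\in S}s^{-2}\le C+C\sum_k2^{-k}<\infty$.

Let $b=\sum_{s\in S}U_s$, with independent $U_s\sim\mathcal U([-\pi/s,\pi/s])$. This bias has a density, and its characteristic function vanishes on $\pm S$. It is thin-tailed: partial sums are bounded, and by Hoeffding's lemma the remainder is sub-Gaussian with arbitrarily small variance proxy.

Choose nonzero smooth bumps $\psi_k$ with $\|\psi_k\|_{C^k}\le2^{-k}$, so narrow that their translates by $\Lambda_k$ have disjoint supports inside $I_k+\mathbb Z$. Then $\sigma=\sum_k\psi_k*\delta_{\Lambda_k}$ is smooth, with bounded derivatives. For bounded Borel $\phi$ with $\phi(0,0)=0$,

$$\phi(\sigma,\sigma')=\sum_k\phi(\psi_k,\psi_k')*\delta_{\Lambda_k}.$$

Each term is periodic with nonzero frequencies in $\pm S$, so its average over $b$ is constant. By dominated convergence, $b$ decouples $(\sigma,\sigma')$.

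Suppose $\sigma'$ were periodic. It is nonconstant and its frequencies lie in $2\pi\mathbb Q$, so it would have a positive integer period $P$. Restricting to $I_k+\mathbb Z$ and using $F_k\ne F_k'$ gives $2^k\mid P$ for every $k$, which is impossible. Thus smoothness cannot replace analyticity in Theorem 2 or Theorem 3.

### 5.2 A piecewise linear activation with a bounded bias

Let $\alpha>0$ be irrational, and write $\{\cdot\}$ for the fractional part. The classical carry function

$$g(x)=\{x\}+\{\alpha x\}-\{(1+\alpha)x\}$$

takes only the values $0$ and $1$. It has the frequencies $2\pi$ and $2\pi\alpha$, so it is not limit-periodic.

Let $b$ be the sum of independent uniform variables on intervals of lengths $1$, $1/\alpha$ and $1/(1+\alpha)$. Each of the three terms of $g(x+b)$ is then the fractional part of a uniform phase and has mean $1/2$. So $g(x+b)$ is a fair coin for every $x$. An antiderivative of $g$ is therefore an aperiodic activation with the same two slopes as ReLU and exactly independent gates. The Lipschitz hypothesis in Theorem 2 cannot be dropped.

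## 6 Conclusion

For regular activations with bounded biases, a periodic slope is the only route to independent Jacobian factors. For analytic activations with Lipschitz slope, this remains true for all tails lighter than Gaussian. It fails at Gaussian decay, where a small modification of a Normal bias reproduces the guarantees of the uniform-phase initialization without a period.

Like the guarantees of KCL26, ours concern one input at a time, at initialization. We have run no experiments and make no claim that $\sigma_\star$ trains better than the sine.

## A Comparison to the classical tiling theorem

Let $f\in L^1(\mathbb R)$ be nonzero, and let $\Lambda$ have boundedly many points in each unit interval. Suppose that $\sum_{\lambda\in\Lambda}f(x-\lambda)$ is constant almost everywhere.

**Prior work** (Leptin & Müller, 1991; Kolountzakis & Lagarias, 1996). *If $f$ has compact support, then $\Lambda$ is a finite disjoint union of progressions.*

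**Our result.** *The same conclusion holds if $\int|f(x)|e^{cx^2}dx<\infty$ for every $c$. It can fail for a positive $f$ bounded by a multiple of a Normal density.*

*Proof.* As in Theorem 2, $\hat f$ has $o(r^2)$ zeros in $[-r,r]$, and the spectrum of $\delta_\Lambda$ consists of such zeros and possibly $0$. By Lemma 6, $\delta_\Lambda$ is a finite sum of counting measures of periodic sets. These sets are disjoint because all masses equal $1$.

For the second claim, write the function in the proof of Theorem 1 as $\Theta=e^{i\theta}$, where

$$\theta'(x)=1+\frac{\alpha(1-\rho^2)}{|1-\rho e^{i\alpha x}|^2}.$$

Since $\theta'$ is bounded and at least $1$, the set $\Lambda=\{\Theta=1\}$ is infinite and uniformly discrete. Poisson summation in $\theta$ gives

$$2\pi\,\delta_\Lambda=\theta'+\sum_{n\ne0}\frac{(\Theta^n)'}{in}$$

as tempered distributions. The spectrum thus lies in $\{0\}\cup\pm S_\alpha$, so the density $p$ of Lemma 2, with $S=S_\alpha$, tiles with $\Lambda$.

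The frequencies $1+k\alpha$, $k\ge0$, arise only from the term $n=1$, so they all belong to the spectrum. They are pairwise incommensurable. The spectrum of a finite disjoint union of progressions lies in finitely many cyclic groups, so $\Lambda$ is not such a union. ∎
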